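# Failure and Consistency of Greedy Growing with Lloyd Splits for Tree-Structured Vector Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nobel and Olshen showed that greedy growing drives the distortion of a tree-structured vector quantizer to zero when the source has a density with bounded support and every node is split optimally. Implementations use Lloyd's algorithm instead. We study how far optimality can be relaxed for such sources, under squared error and in dimension $k\ge2$. Lloyd's conditions alone never suffice: every source admits splits that satisfy them and keep the distortion bounded away from zero. For a log-concave source, suitable splits remove at most a fraction $3/k$ of the variance at any rate. Locally optimal splits do suffice if the density is lower semicontinuous or of bounded variation, and no weaker concave $L_1$ modulus of continuity can replace bounded variation. For $n$ independent or finitely dependent training vectors from such a density, positive on its convex support, optimality within a radius much larger than $(\log n)/n$ suffices. A radius $o(1/n)$ can fail when training vectors occur in mirror-image pairs.

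**Index Terms**—Greedy algorithms, tree-structured vector quantizers, Lloyd algorithm, local minima, bounded variation.

## I. INTRODUCTION

A tree-structured vector quantizer (TSVQ) encodes a vector through a sequence of binary nearest-neighbor decisions. The greedy growing algorithm [13] designs one by attaching a two-codeword quantizer, or *split*, to each terminal node, and repeatedly carrying out the split that offers the largest decrease in distortion per unit of rate.

Nobel and Olshen [11] analyzed this algorithm for sources having a density with bounded support. They proved that it terminates under a rate constraint, that its distortion otherwise tends to zero, and that its ensemble of outputs is continuous in the source. Their analysis assumes that each split is a *global* minimum of the two-means criterion. This paper examines what remains true without that assumption.

### A. Greedy Growing and Lloyd's Algorithm

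As noted in [11, Sec. I-B], splits are usually computed by Lloyd's algorithm, which need not find a global minimum. One might expect this to cost only some rate, since a poor split can be repaired further down the tree. In one dimension the distortion does still vanish.

In higher dimensions there is an obvious exception. The uniform distribution on a square can be cut into ever thinner parallel strips, and each cut satisfies Lloyd's conditions. But this example relies on symmetry, and all its cuts after the first are saddle points. We show that neither feature is essential, and we identify the smoothness needed to rule out the same behavior at local minima.

The results are worst-case statements over all admissible splits. We do not claim that a particular initialization of Lloyd's algorithm finds the bad ones.

### B. Relation to Previous Work

Nobel [10] proved vanishing distortion for procedures that optimize each cut over a family of hyperplanes. Rates are known for random projection, principal direction, and exact two-means trees [7], [17], and for several scalar splitting rules [18]. These results concern prescribed rules and do not cover arbitrary local optima. Sabin and Gray [14] studied the fixed points of Lloyd's algorithm for a codebook of fixed size.

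The closest work concerns a single quantizer. Urschel [16] computed the second variation of the distortion and proved that a two-codeword Lloyd quantizer is not unique when $k\ge2$. Lemma 6 below produces one whose gain is at most the smallest eigenvalue of the covariance, and Theorem 1 controls the accumulated gain of infinitely many such splits.

Qian, Zhang, and Chen [12] used second-order conditions to describe the local minima of $k$-means for separated mixtures. Lemma 7 is a finite-difference form of the same idea. The difficulty here is to apply it in cells whose shapes degenerate. Spurious fixed points for empirical distributions are studied in [9] and [15], and we borrow a one-point exchange argument from [15].

### C. Summary of Results

Sections II and III describe the algorithm and show that termination requires only Lloyd's conditions. Theorem 1 of Section IV shows that, for $k\ge2$, these conditions do not guarantee vanishing distortion for any density with bounded support. Theorem 2 of Section V perturbs an arbitrary log-concave density with bounded support so that the bad splits become strict local minima.

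Section VI states the complementary results. Theorem 3 gives vanishing distortion for local minima under a bounded variation condition, and Theorem 4 treats training data. Their proofs occupy Sections VII and VIII. Two technical lemmas are proved in the appendices.

## II. PRELIMINARIES

### A. Regions and Splits

Distortion is measured by squared error, and $\lambda$ denotes Lebesgue measure. As in [11], the source $P$ satisfies two conditions.

- **A1)** $P(S)=1$ for a closed cube $S\subset\mathbb R^k$.
- **A2)** $P$ has a density $f$.

A *region* is a compact convex set $V\subseteq S$ with $P(V)>0$. Let $c(V)$ and $\Sigma(V)$ be the mean and covariance of $X\sim P$ given $X\in V$, and let $\sigma^2(V)$ be the smallest eigenvalue of $\Sigma(V)$. For $V=S$ we write $\Sigma$ and $\sigma^2$.

For distinct vectors $a,b$ put
$$m=\frac{a+b}2,\qquad w=\frac{\|a-b\|}2,\qquad u=\frac{a-b}{2w},\qquad \ell(x)=\langle x-m,u\rangle .$$
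The *cut* $\{\ell=0\}$ divides $V$ into $V^+=V\cap\{\ell\ge0\}$ and $V^-=V\cap\{\ell\le0\}$. Let
$$\Psi(a,b)=\int_V\min\{\|x-a\|^2,\|x-b\|^2\}\,dP(x).$$

**Definition:** The pair $(a,b)$ is a *Lloyd split* of $V$ if $V^+$ and $V^-$ have positive probability, their intersection has probability zero, and $a=c(V^+)$, $b=c(V^-)$. A Lloyd split is *$r$-stable* if $\Psi(a',b')\ge\Psi(a,b)$ whenever $\|a'-a\|\le r$ and $\|b'-b\|\le r$. It is *stable* if it is $r$-stable for some $r>0$.

These definitions apply also to empirical distributions. The best splits of [11] are $r$-stable for every $r$.

### B. Gain

Let $p$ and $q$ be the conditional probabilities of $V^+$ and $V^-$. The *gain* of a Lloyd split is its decrease in distortion divided by its increase $P(V)$ in expected depth. It equals
$$g(V)=4pq\,w^2\le w^2 .$$
The centroid conditions give
$$\operatorname{tr}\Sigma(V)=g(V)+p\operatorname{tr}\Sigma(V^+)+q\operatorname{tr}\Sigma(V^-) \tag{1}$$
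and
$$E\big(|\ell(X)|\,\big|\,X\in V\big)=w,\qquad \|m-c(V)\|\le w. \tag{2}$$

### C. Slabs

For an affine function $\phi$ write $\operatorname{osc}_V\phi=\max_V\phi-\min_V\phi$.

**Lemma 1:** If $V$ is a convex body and $\phi$ is affine and nonconstant, then for all $s>0$,
$$\lambda\big(V\cap\{|\phi|\le s\operatorname{osc}_V\phi\}\big)\le 2ks\,\lambda(V).$$

*Proof:* Assume $\|\nabla\phi\|=1$. Suppose a level set of $\phi$ meets $V$ in a section of area $A$. The cones joining this section to a maximizer and to a minimizer of $\phi$ have total volume $A\operatorname{osc}_V\phi/k\le\lambda(V)$. Integrate this bound on $A$ across the slab. □

## III. GREEDY GROWING WITH LLOYD SPLITS

### A. Description of the Algorithm

When a node is created, it is assigned a Lloyd split of its region. At each step the algorithm splits a terminal node whose assigned gain is largest. Under a rate constraint $B$, it stops when the next step would make the expected depth $R$ exceed $B$, or when no node can be split.

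It is convenient to make all assignments in advance.

**Definition:** A *scheme* for $P$ assigns a Lloyd split to every node of the infinite binary tree. The root has region $S$, and the children of a node with region $V$ have regions $V^\pm$. A scheme is *stable* if all its splits are stable.

Let $V_n(x)$ be the region of depth $n$ containing $x$, which is unique for $\lambda$-almost every $x\in S$. Let $\mathcal F_n$ be the $\sigma$-field generated by these regions, and put $\mathcal F_\infty=\bigvee_n\mathcal F_n$. By (1), the distortion of the balanced tree of depth $n$ decreases to
$$D_\infty=\lim_n E\operatorname{tr}\Sigma(V_n(X))=\operatorname{tr}\Sigma-\sum_{n\ge0}E\,g(V_n(X)). \tag{3}$$

### B. Termination

The next two lemmas adapt the argument of [11, Lemma 4].

**Lemma 2:** For each $\eta>0$ there is a number $N(\eta)$, depending only on $\eta$ and $S$, with the following property. For any distribution on $S$, a descending path of Lloyd splits contains at most $N(\eta)$ splits with $w\ge\eta$.

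*Proof:* Let $z_i$ be the label of the child not taken at the $i$th split. All later $z_j$ lie in the region of the child that is taken, so $\|z_i-z_j\|\ge w_i$. The points $z_i$ with $w_i\ge\eta$ therefore form an $\eta$-separated subset of $S$. □

**Lemma 3:** Let $T_0<T_1<\cdots$ be grown greedily from any scheme. Then $R(T_i)\to\infty$ and $D(T_i)\downarrow D_\infty$.

*Proof:* Fix a node $v$, and let $\eta^2>0$ be the least gain among $v$ and its ancestors. Until $v$ is split, one of these nodes is terminal. Hence every split performed up to that time has $w^2\ge g\ge\eta^2$, and the tree has depth at most $N(\eta)$. This can continue for only finitely many steps. Thus every node is eventually split, which gives both assertions. □

When $k=1$, Lemma 2 and (2) show that $E|X-c(V_n(X))|\to0$. Every scheme then has $D_\infty=0$.

### C. Spread Within Regions

**Lemma 4:** Fix a scheme. For $P$-almost every $x$ there are $\gamma\in(0,1)$ and $K<\infty$ such that, for all large $n$, the region $V=V_n(x)$ satisfies $P(V)\le K\lambda(V)$ and
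$$E\big(|\phi(X)|\,\big|\,X\in V\big)\ge\gamma\operatorname{osc}_V\phi\quad\text{for every affine }\phi. \tag{4}$$
Consequently, if $D_\infty=0$, then $\operatorname{diam}V_n(X)\to0$ almost surely.

*Proof:* The Lebesgue averages of $f$ and of $\min(f,1)$ over $V_n(x)$ are martingales under normalized Lebesgue measure on $S$. Their limits are conditional expectations given $\mathcal F_\infty$, and are finite and positive almost everywhere on $\{f>0\}$. So for large $n$ the first average is at most some $K$, and the second is at least some $\alpha>0$.

Apply Lemma 1 with $s=\alpha/(4k)$. The part of $V$ outside the slab has probability at least $\alpha\lambda(V)/2$. This gives (4) with $\gamma=\alpha^2/(8kK)$.

Now take $\phi(y)=\langle y-c(V),e\rangle$, with $e$ a unit vector along a diameter of $V$. Then $\operatorname{tr}\Sigma(V)\ge\gamma^2(\operatorname{diam}V)^2$. The last assertion follows from Fatou's lemma, because the diameters decrease. □

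## IV. LLOYD SPLITS ON A FIXED DISTRIBUTION

**Theorem 1:** Let $k\ge2$, and let $P$ satisfy A1) and A2).

a) There is a scheme for $P$ with $D_\infty>0$.

b) If $f$ is log-concave, there is a scheme with
$$D_\infty\ \ge\ \operatorname{tr}\Sigma-3\sigma^2\ \ge\ \Big(1-\frac3k\Big)\operatorname{tr}\Sigma .$$

By Lemma 3 these bounds hold at every rate. For a log-concave source of $8\times8$ pixel blocks, more than 95 percent of the variance can remain as the rate tends to infinity.

The proof uses two lemmas, the first of which is scalar. Call $t$ a *Lloyd threshold* of a random variable $Y$ with a density if $p=\Pr\{Y>t\}$ and $q=1-p$ are positive and
$$E(Y-t\mid Y>t)=E(t-Y\mid Y<t)=:w.$$
Its gain is $g=4pqw^2$, and its distortion is $d=\operatorname{Var}Y-g$. Put
$$\kappa_k=\min\Big\{1,\frac{25k}{16(k+2)}\Big\}.$$

**Lemma 5:**

a) If $Y$ has a log-concave density with bounded support, then every Lloyd threshold satisfies $g/3\le d\le g$.

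b) For $k\ge2$ and $\epsilon>0$ there is $\eta_1>0$ with the following property. Let $X$ have a density on a convex body in $\mathbb R^k$, within $L_1$ distance $\eta_1$ of the uniform density on that body. Then every Lloyd threshold of every nonzero linear function of $X$ satisfies
$$(\tfrac13-\epsilon)g\le d\le(\kappa_k+\epsilon)g.$$

The proof is in Appendix I.

**Lemma 6:** For every region $V$ and unit vector $e$, there is a Lloyd split of $V$ whose gain is at most that of the best two-level quantizer of $\langle X,e\rangle$ given $X\in V$.

*Proof:* Let $X$ have the conditional distribution, translated to have mean zero. For a unit vector $u$ and real $t$, set $Y=\langle X,u\rangle-t$ and
$$\Gamma(u,t)=4\,EY_+\,EY_-=\operatorname{Var}Y-\operatorname{Var}|Y| .$$
The quantizer of $Y$ with levels $\pm E|Y|$ has distortion $\operatorname{Var}|Y|$. Hence $\max_t\Gamma(e,t)$ is at most the scalar gain in the statement.

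Hyperplanes have probability zero, so $\Gamma$ is continuously differentiable. It vanishes for $|t|\ge\operatorname{diam}S$. In the coordinates $y=\exp(t)u$, it extends to a compactly supported $C^1$ function on $\mathbb R^k$ that vanishes near the origin.

Let $\Gamma^*$ be the infimum, over paths from $0$ to $\exp(\operatorname{diam}S)e$, of the maximum of $\Gamma$ along the path. Every such path meets the unit sphere, and one of them is a line segment. Therefore
$$0<\min_u\big(E|\langle X,u\rangle|\big)^2\le\Gamma^*\le\max_t\Gamma(e,t).$$
The mountain pass theorem [6] states that if this minimax level of a $C^1$ function exceeds its values at both endpoints, then there are points $y_j$ with $\Gamma(y_j)\to\Gamma^*$ and $\nabla\Gamma(y_j)\to0$. As the support is compact, there is a critical point $(u,t)$ at level $\Gamma^*$.

At that point let $p,q$ be the probabilities of $\{Y>0\}$ and $\{Y<0\}$, and let $a,b$ be their centroids. The equation $\partial_t\Gamma=0$ reads
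$$EY_+/p=EY_-/q=:w>0.$$
Then $\nabla_u\Gamma=4pqw(a-b)$, and this vector must be parallel to $u$. Since $\langle a,u\rangle=t+w$ and $\langle b,u\rangle=t-w$, the hyperplane $\{Y=0\}$ is the perpendicular bisector of $a$ and $b$. So $(a,b)$ is a Lloyd split, with gain $4pqw^2=\Gamma^*$. □

**Definition:** A split is *thin* if it satisfies the conclusion of Lemma 6 with $e$ an eigenvector of $\Sigma(V)$ for the eigenvalue $\sigma^2(V)$.

*Proof of Theorem 1:* Use a thin split at every node.

We begin with b). Restrictions to convex sets and marginals preserve log-concavity [8]. Apply Lemma 5a) first to the best threshold of $\langle X,e\rangle$. Then apply it to $\langle X,u\rangle$, for which the cut is a Lloyd threshold of gain $g(V)$. The two applications give
$$g(V)\le\tfrac34\sigma^2(V),\qquad p\,\sigma^2(V^+)+q\,\sigma^2(V^-)\le g(V). \tag{5}$$
Hence $Eg(V_n(X))\le(3/4)^{n+1}\sigma^2$, and b) follows from (3).

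For a), suppose that $D_\infty=0$. Let $f_V$ be the Lebesgue average of $f$ over $V$, and let
$$\eta(V)=\frac1{P(V)}\int_V|f-f_V|\,d\lambda$$
be the $L_1$ distance of the conditional density from the uniform one.

*Step 1: Some region is nearly uniform.* Given $\zeta>0$, choose a continuous $\varphi$ with $\int_S|f-\varphi|\,d\lambda<\zeta$. By Lemma 4, when $n$ is large, the regions of depth $n$ on which $\varphi$ oscillates by less than $\zeta/\lambda(S)$ carry probability at least $1/2$. The sum of $\int_V|f-f_V|\,d\lambda$ over these regions is at most $3\zeta$. One of them therefore has $\eta(V)\le6\zeta$.

*Step 2: Choice of constants.* The number $3/(4-3\kappa_k)$ equals $96/53$ for $k=2$, $48/19$ for $k=3$, and $3$ for $k\ge4$. In every case it is less than $k$. We may therefore fix $\epsilon\in(0,1/3)$ so that $\theta=(4/3-\epsilon)^{-1}$ and $\kappa=\kappa_k+\epsilon$ satisfy
$$\theta\kappa<1,\qquad \beta:=\frac{\theta}{k(1-\theta\kappa)}<1 .$$
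Take $\eta_1$ from Lemma 5b). As in (5), every region with $\eta(V)\le\eta_1$ satisfies
$$g(V)\le\theta\sigma^2(V),\qquad p\,\sigma^2(V^+)+q\,\sigma^2(V^-)\le\kappa\, g(V). \tag{6}$$

*Step 3: Stopping.* By Step 1, choose a region $U$ of the scheme with $\eta(U)\le\eta_0$, where $\eta_0\le\min(\eta_1,1/4)$ will be taken small. Condition on $X\in U$. Let $U=U_0\supset U_1\supset\cdots$ be the regions containing $X$, and let $\tau$ be the first $n$ with $\eta(U_n)>\eta_1$.

The possible regions $W=U_\tau$ have disjoint interiors, and each satisfies
$$\eta_1P(W)<\int_W|f-f_W|\,d\lambda\le2\int_W|f-f_U|\,d\lambda .$$
Summing gives $\Pr\{\tau<\infty\}\le2\eta_0/\eta_1$.

By (6), $E[g(U_n);\tau>n]\le\theta(\theta\kappa)^n\sigma^2(U)$. These terms sum to at most $\beta\operatorname{tr}\Sigma(U)$, so (1) gives
$$E\operatorname{tr}\Sigma(U_{\min(n,\tau)})\ge(1-\beta)\operatorname{tr}\Sigma(U).$$

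Apply Lemma 1 with $s=1/(8k)$ in the direction of a diameter. Since $\eta_0\le1/4$, we have $\|X-c(U)\|\ge\operatorname{diam}U/(8k)$ with conditional probability at least $1/2$. Consequently, for every $n$,
$$E\operatorname{tr}\Sigma(U_n)\ge\Big(\frac{1-\beta}{128k^2}-\frac{2\eta_0}{\eta_1}\Big)(\operatorname{diam}U)^2 .$$
For small $\eta_0$ the right side is positive. This contradicts $D_\infty=0$. □

*Remark:* By Lemma 5a), every Lloyd split of a log-concave source gains at least $\sigma^2/2$. The bound $3\sigma^2$ on the total gain is thus within a factor of six of the least possible, for each such source.

## V. A COUNTEREXAMPLE WITH STABLE SPLITS

Thin splits may be saddle points. We now make them strict local minima by removing a narrow slab around each cut, as in the construction of a Cantor set of positive measure. Write
$$\Delta_yf=\int|f(x+y)-f(x)|\,dx.$$

**Theorem 2:** Let $k\ge2$, and let $f$ be a log-concave density on $S$ with covariance $\Sigma$. Let $\epsilon>0$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\to0$. There are a density $f^*\le(1+\epsilon)f$ and a scheme for $f^*$ such that

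- i) $\Delta_yf^*=O(\omega(\|y\|))$ as $y\to0$;
- ii) every split is a strict local minimum of $\Psi$;
- iii) $D_\infty\ge\operatorname{tr}\Sigma-3\sigma^2-\epsilon$.

*Proof:* We first describe a *trimming* operation. Let $\varphi\ge0$ have positive finite integral over a convex body $W$. Let $W_\delta$ be the part of $W$ at distance at least $\delta$ from one or more given hyperplanes that bound $W$. The matrix
$$\int_{W_\delta}(1,x)(1,x)^{\mathsf T}\varphi\,d\lambda$$
has an invertible limit as $\delta\to0$. So for small $\delta$ there is an affine function $\alpha_\delta$ such that $(1+\alpha_\delta)\varphi1_{W_\delta}$ has the same mass and centroid as $\varphi1_W$. Moreover, $\alpha_\delta\to0$ uniformly on $S$. A positive affine function is log-concave and $W_\delta$ is convex, so trimming preserves log-concavity when $\delta$ is small.

Fix positive numbers $\epsilon_n$ with a small sum $\epsilon'<\log\min(2,1+\epsilon)$. Summable numbers $\zeta_n>0$ are specified below. Put $f_0=f$.

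Suppose that the regions of depth $n$ have been defined and that $f_n$ is log-concave on each. Give each a thin split with respect to $f_n$. Obtain $f_{n+1}$ by trimming each child $W$ along the new cut, with $\delta$ so small that
$$\sup_S|\alpha_\delta|\le\epsilon_n,\qquad \sigma^2(W;f_{n+1})\le\sigma^2(W;f_n)+\epsilon_n,\qquad \int|f_{n+1}-f_n|\,d\lambda\le\zeta_n.$$
Then $f_n\le\exp(\epsilon')f$, and $f_n$ converges in $L_1$ to a density $f^*\le(1+\epsilon)f$.

*Proof of ii).* A region of depth $n+1$ has the same mass and centroid under $f_n,f_{n+1},\ldots$, and hence under $f^*$. Each chosen pair $(a,b)$ is therefore a Lloyd split for $f^*$, with unchanged gain. Within its region, $f^*$ vanishes near the cut. All nearby pairs thus induce the same partition, up to a set of probability zero, and satisfy
$$\Psi(a',b')=\Psi(a,b)+P^*(V^+)\|a'-a\|^2+P^*(V^-)\|b'-b\|^2, \tag{7}$$
where $P^*$ has density $f^*$.

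*Proof of iii).* Let $G_n$ and $Z_n$ be the $P^*$-averages of $g(V)$ and $\sigma^2(V;f_n)$ over the regions of depth $n$. By (5), $G_n\le\frac34Z_n$ and $Z_{n+1}\le G_n+\epsilon_n$. Hence $\sum G_n\le3(\sigma^2+\epsilon')$. The covariance of $f^*$ tends to $\Sigma$ as $\epsilon'\to0$, so (3) gives iii) when $\epsilon'$ is small.

*Proof of i).* A log-concave function is unimodal on every line. If it is supported in $S$ and bounded by $2\sup f$, it therefore has $\Delta_y\le C\|y\|$, where $C=4(\sup f)(\operatorname{diam}S)^{k-1}$. Since $f_n$ is a sum of $2^n$ such functions,
$$\Delta_y(f_{n+1}-f_n)\le\min\{2\zeta_n,\ 3\cdot2^nC\|y\|\}.$$
Choose $t_n>0$ so that $3\cdot2^nCt\le2^{-n}\omega(t)$ for $t\le t_n$, and take $\zeta_n=2^{-n-1}\min\{1,\omega(t_n)\}$. The displayed minimum is then at most $2^{-n}\omega(\|y\|)$. Summing gives $\Delta_yf^*\le C\|y\|+2\omega(\|y\|)$. □

Each of these splits is attracting: Lloyd's algorithm returns to it in one step from any sufficiently close pair.

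## VI. WHEN STABLE SPLITS SUFFICE

### A. Vanishing Distortion

An integrable function $h$ has *bounded variation* if its distributional gradient is a finite measure, whose total variation we denote by $|Dh|$. This is equivalent to $\Delta_yh=O(\|y\|)$; see [2]. Consider the following condition.

- **A3)** There is a function $h$ of bounded variation with $0\le h\le f$ and $P\{h>0\}=1$.

It holds if $f$ itself has bounded variation. It also holds if $f$ is lower semicontinuous, since one may take a rapidly convergent positive combination of indicators of cubes covering $\{f>0\}$.

**Theorem 3:** If $P$ satisfies A1)–A3), then every stable scheme has $D_\infty=0$.

**Corollary 1:** Let $k\ge2$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing and concave. The following are equivalent.

- a) For every density with bounded support and $\Delta_yf=O(\omega(\|y\|))$, every stable scheme has $D_\infty=0$.
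- b) $\omega(t)=O(t)$ as $t\to0$.

*Proof:* Theorem 3 shows that b) implies a). If b) fails, concavity gives $\omega(t)/t\to\infty$. Apply Theorem 2 to the uniform density on a box with sides $2,1,\ldots,1$, for which $\operatorname{tr}\Sigma>3\sigma^2$. □

### B. Limits of Stable Trees

For best splits, trees grown from distributions close to $P$ are close to trees grown from $P$ [11, Theorem 3]. For stable splits, the limits include every tree grown from Lloyd splits.

**Proposition 1:** Let $P$ satisfy A1) and A2), and let $T$ be grown from any scheme for $P$ under a rate constraint $B$. There are distributions $P_j\ll P$, converging to $P$ in total variation, such that the same labeled tree $T$ is grown from each $P_j$ under the constraint $B$, using only strict local minima.

*Proof:* Choose $M$ larger than the depth of $T$. Trim each region of depth $M$ along the cuts of all its ancestors, with $\delta=\delta_j\to0$. The probabilities, centroids, and gains that the algorithm consults are unchanged, and (7) applies at every node of depth less than $M$. □

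Thus, when $k\ge2$, any closed ensemble of trees for $P$ that contains all such limits also contains the trees of Theorem 1, however smooth $P$ may be.

### C. Large Sample Performance

In view of Proposition 1, an empirical version of Theorem 3 needs a lower bound on the radius of stability.

Let $X_1,X_2,\ldots$ be stationary and ergodic with marginal $P$. Assume that for some integer $\nu\ge1$ the vectors $X_\nu,X_{2\nu},\ldots$ are independent. This includes independent and finitely dependent sequences. Let $\hat P_n$ be the empirical distribution.

Fix positive radii $r_n\to0$. Let $\mathcal S_n(B)$ be the set of final trees grown from $\hat P_n$ under the constraint $B$, when every node containing two distinct training vectors is assigned an $r_n$-stable split.

**Theorem 4:**

a) Let $P$ satisfy A1)–A3), and let $f$ be positive almost everywhere on the convex hull $S_P$ of the support of $P$. If $nr_n/\log n\to\infty$, then with probability one
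$$\lim_{B\to\infty}\ \limsup_{n\to\infty}\ \sup_{T\in\mathcal S_n(B)}D(T,P)=0 .$$

b) Let $k\ge2$ and $nr_n\to0$. There is a process of the above kind, with $\nu=2$ and $P$ uniform on a unit cube, such that with probability at least $1/2$,
$$\limsup_{n\to\infty}\ \sup_{T\in\mathcal S_n(B)}D(T,P)\ge\frac{k-1}{12}\qquad\text{for every }B.$$

For this class of processes the critical radius is therefore $1/n$, up to a logarithmic factor. The process in b) is dependent; we do not prove the corresponding statement for independent vectors.

## VII. TECHNICAL PRELIMINARIES

The proofs compare two estimates of the probability near a cut. Stability makes it small, while bounded variation makes it large.

### A. Probability Near a Cut

**Lemma 7:** Let $(a,b)$ be an $r$-stable split of $V$ for any distribution $H$ on $S$. Let $e$ be a unit vector, $\delta>0$, and $s=r\delta/(2w)$. Then
$$H\{x\in V:\ |\ell(x)|\le s,\ \langle x-m,e\rangle\ge\delta\}\le\frac{2ws}{\delta^2}H(V).$$

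*Proof:* For any vector $z$,
$$\Psi(m+z,m-z)=\int_V\big(\|x-m\|^2+\|z\|^2-2|\langle x-m,z\rangle|\big)\,dH .$$
Add the values at $z=wu\pm re$ and subtract twice the value at $z=wu$. Stability gives
$$0\le2r^2H(V)-4\int_V\big(r|\langle x-m,e\rangle|-w|\ell(x)|\big)_+\,dH .$$
On the set in question the last integrand is at least $r\delta/2$. Its measure is therefore at most $rH(V)/\delta$. □

**Lemma 8:** For $0<\xi<1/2$ there are positive constants $c_\xi,C_\xi$, depending only on $\xi$ and $k$, with the following property. Let $W$ be a convex body of diameter $\rho$. Let $\ell$ be the signed distance to a hyperplane that leaves volume at least $\xi\lambda(W)$ on each side. For $h\ge0$ of bounded variation, put
$$\Lambda_\xi(W)=c_\xi\Big(\int_Wh\,d\lambda-C_\xi\,\rho\,|Dh|(W^\circ)\Big).$$
Then for $0<s\le c_\xi\rho$,
$$\int_{W\cap\{|\ell|\le s\}}h\,d\lambda\ \ge\ \frac s\rho\,\Lambda_\xi(W).$$

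The proof is in Appendix II. It is essential that the constants do not depend on the shape of $W$.

### B. Regular Schemes

From now on, $h$ is the function in A3).

**Definition:** A Lloyd split of $V$ is *regular* if
$$\Lambda_\xi(W)\le\frac{4w\,P(V)\operatorname{diam}W}{\delta^2} \tag{8}$$
for all $\xi\in(0,1/2)$, all $\delta>0$, and all convex bodies $W\subseteq V$ such that

- the cut leaves volume greater than $\xi\lambda(W)$ on each side, and
- $\langle x-m,e\rangle>\delta$ on $W$ for some unit vector $e$.

**Proposition 2:** Under A1)–A3), a scheme whose splits are all regular has $D_\infty=0$.

*Proof:* The martingale $c(V_n(X))$ converges almost surely to a limit $c_\infty(X)$, and $D_\infty=E\|X-c_\infty(X)\|^2$. We show that $c_\infty(x)=x$ for $P$-almost every $x$.

*Step 1: Three limits.* Let $Q_j(x)$ be the dyadic subcube of $S$ of generation $j$ containing $x$. Let $\mathcal G_j$ be the $\sigma$-field generated by these cubes, and put $W_{jn}=Q_j(x)\cap V_n(x)$. For each $j$, the following limits exist for $\lambda$-almost every $x$:
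$$\pi_j=\lim_n\frac{\lambda(W_{jn})}{\lambda(V_n(x))},\qquad A_j=\lim_n\frac{\int_{W_{jn}}h\,d\lambda}{\lambda(W_{jn})},\qquad M_j=\lim_n\frac{|Dh|(W_{jn}^\circ)}{\lambda(W_{jn})}.$$
To see this, and to identify the limits, take conditional expectations under normalized Lebesgue measure on $S$.

- On a cube $Q$ of generation $j$, we have $\pi_j=E(1_Q\mid\mathcal F_\infty)$. This is positive almost everywhere on $Q$.
- We have $A_j=E(h\mid\mathcal G_j\vee\mathcal F_\infty)$. This tends to $h$ almost everywhere as $j\to\infty$.
- The third ratio is a nonnegative supermartingale in $n$, so it converges and $\int_S M_j\,d\lambda\le|Dh|(\mathbb R^k)$. Hence $\sum_j2^{-j}M_j$ is integrable, and $2^{-j}M_j\to0$ almost everywhere.

Fix $x$ with $h(x)>0$ at which $c_\infty(x)$ exists and these statements and Lemma 4 hold. Such points have probability one. Write $V_n=V_n(x)$, and index its split by $n$.

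*Step 2: The cuts are balanced in volume.* By (2) and (4), $w_n\ge\gamma\operatorname{osc}_{V_n}\ell_n$ for large $n$. Since $a_n\in V_n$ and $\ell_n(a_n)=w_n$, the set $a_n+\gamma(V_n-a_n)$ lies in $V_n^+$. The same argument applies to $b_n$. Thus each half has volume at least $\gamma^k\lambda(V_n)$.

As $\pi_j>0$,
$$\frac{\lambda(W_{j,n+1})}{\lambda(W_{jn})}-\frac{\lambda(V_{n+1})}{\lambda(V_n)}\to0\qquad(n\to\infty).$$
So for each $j$ and all large $n$, the cut leaves more than a fraction $\xi=\gamma^k/2$ of $W_{jn}$ on each side. Note that $\xi$ does not depend on $j$.

*Step 3: Contradiction.* Suppose that $x-c_\infty(x)=2\delta e$, with $\delta>0$ and $\|e\|=1$. By Step 1 we may fix $j$ so large that
$$\operatorname{diam}Q_j<\delta/2,\qquad A_j-C_\xi(\operatorname{diam}Q_j)M_j>h(x)/2 .$$
Lemma 2 gives $w_n\to0$, so $m_n\to c_\infty(x)$ by (2). Hence $\langle y-m_n,e\rangle>\delta$ on $Q_j$ for large $n$. Applying (8) to $W_{jn}$ gives, for large $n$,
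$$\tfrac12c_\xi h(x)\,\lambda(W_{jn})\le\frac{4w_nK\operatorname{diam}S}{\delta^2}\,\lambda(V_n).$$
Divide by $\lambda(V_n)$ and let $n\to\infty$. The left side has a positive limit and the right side tends to zero, a contradiction. □

## VIII. PROOFS OF THEOREMS 3 AND 4

### A. Vanishing Distortion

*Proof of Theorem 3:* A stable split is $r$-stable for all small $r$. Take $W$ as in the definition of regularity. Since $h\le f$, Lemmas 7 and 8 give
$$\frac{s\,\Lambda_\xi(W)}{\operatorname{diam}W}\le\frac{2ws\,P(V)}{\delta^2}$$
for all small $s$. Thus stable splits are regular, and Proposition 2 applies. □

### B. Large Sample Performance

*Proof of Theorem 4a):* Let $\mathcal P_L$ be the class of intersections of $S$ with at most $L$ closed half-spaces. With probability one, all $X_i$ lie in $S_P$ and the following two statements hold for every $L$:
$$\sup_{A\in\mathcal P_L}\Big\|\int_A(1,x)\,d(\hat P_n-P)\Big\|\to0, \tag{9}$$
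$$P(A)\le2\hat P_n(A)+O\Big(\frac{\log n}n\Big)\quad\text{uniformly over }A\in\mathcal P_L . \tag{10}$$
Relation (9) follows from the bracketing results of [11, Appendix III]. For (10) we use the relative Vapnik–Chervonenkis inequality [3]. For $n$ independent observations and a class with shatter coefficient $\Pi$, it states that
$$\Pr\big\{P(A)-\hat P_n(A)>t\sqrt{P(A)}\text{ for some }A\big\}\le4\Pi(2n)\exp(-nt^2/4).$$
Here $\Pi$ grows polynomially. Apply the inequality to each of the $\nu$ interleaved independent sequences, with $t^2$ a large multiple of $(\log n)/n$, and use the Borel–Cantelli lemma.

Fix a sample sequence with these properties, and suppose that the conclusion fails. Then there are $\epsilon>0$, $B_j\to\infty$, $n_j\to\infty$, and $T_j\in\mathcal S_{n_j}(B_j)$ with $D(T_j,P)>\epsilon$.

*Step 1: A limiting scheme.* We proceed node by node, following the compactness method of [11]. Suppose that $v\in T_j$ for large $j$ and that the splits of its ancestors converge to Lloyd splits for $P$. Let $V^j$ be its region in $T_j$, and let $V$ be the limiting region.

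As $P(V)>0$, the node has an assigned split $(a_j,b_j)$ for large $j$. Pass to a subsequence along which $m_j$, $u_j$, and $w_j$ converge. By (2) and (9),
$$w=E\big(|\ell(X)|\,\big|\,X\in V\big)>0.$$
The limits $a,b$ thus lie in the convex body $V\cap S_P$, strictly on opposite sides of the cut. Since $f>0$ almost everywhere on $S_P$, both halves have positive probability. By (9), $(a,b)$ is a Lloyd split for $P$, and the empirical gains converge to its gain.

Consequently the empirical gains of $v$ and its ancestors are eventually at least some $\eta^2>0$. If $v$ were terminal in $T_j$, the proof of Lemma 3 would bound the depth of $T_j$ by $N(\eta)$. The algorithm would then not have stopped, once $B_j>N(\eta)+1$. So $v$ is split in $T_j$ for large $j$.

A diagonal argument now yields a scheme for $P$ to which the $T_j$ converge node by node.

*Step 2: The scheme is regular.* Take $W,\xi,\delta,e$ as in the definition, and assume first that $W\subset V^\circ$. For large $j$ we have $W\subset V^j$, and both conditions on $W$ hold for the $j$th split.

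Put $s_j=r_{n_j}\delta/(2w_j)$. Then $s_j\to0$ and $(\log n_j)/n_j=o(s_j)$. The set in Lemma 7 belongs to $\mathcal P_L$ for a fixed $L$. Lemma 8, (10), and Lemma 7 therefore give
$$\frac{s_j\Lambda_\xi(W)}{\operatorname{diam}W}\le\frac{4w_js_j}{\delta^2}\hat P_{n_j}(V^j)+o(s_j).$$
Dividing by $s_j$ and passing to the limit gives (8). For general $W$, shrink $W$ toward an interior point and let the contraction ratio tend to one.

*Step 3: Conclusion.* By Proposition 2 and Lemma 4, there is $M$ with $E(\operatorname{diam}V_M(X))^2<\epsilon$. For large $j$, the tree $T_j$ contains every node of depth $M$. A vector and its codeword lie in the same region of that depth. Summing over these regions,
$$\limsup_jD(T_j,P)\le\limsup_j\sum P(V^j)(\operatorname{diam}V^j)^2\le E(\operatorname{diam}V_M(X))^2<\epsilon,$$
a contradiction. □

*Proof of Theorem 4b):* Let $S=[-\frac12,\frac12]^k$. Write $x=(x',y)$ with $y$ real, and put $\bar x=(-x',y)$. Take independent uniform vectors $Z_1,Z_2,\ldots$, form the sequence
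$$Z_1,\bar Z_1,Z_2,\bar Z_2,\ldots,$$
and delete its first term with probability $1/2$. The resulting process is stationary and ergodic, with $\nu=2$.

Consider the event that nothing is deleted, and let $n$ be even. At every node of depth at most $\lfloor B\rfloor+1$, use the labels $(0,a),(0,b)$, where $(a,b)$ is a best empirical two-level quantizer of $y$ in that region.

The only Lloyd threshold of a uniform interval is its midpoint. The limit argument of Step 1 thus shows that these splits converge almost surely to the dyadic ones, with gain $4^{-i}/16$ at depth $i$. For large $n$ the algorithm therefore proceeds level by level, and creates no deeper node.

We check stability by the exchange argument of [15]. Let a training value $y$ lie at distance $z$ from the threshold, in the cluster of $a$. Let the other cluster have $n_b$ members. Moving $y$ to that cluster and updating $b$ changes the sum of squared errors by
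$$\frac{n_b}{n_b+1}(y-b)^2-(y-a)^2\le4wz-\frac{w^2}n .$$
By optimality, $4wz\ge w^2/n$. The same holds with $a$ and $b$ interchanged.

So no training vector lies on the cut, and by symmetry the split is a Lloyd split in $\mathbb R^k$. Moving the labels by $r_n=o(1/n)$ changes squared distances by $o(1/n)$, and hence leaves the partition unchanged. By (7), applied to $\hat P_n$, the split is $r_n$-stable for large $n$.

Every codeword has $x'=0$, so the distortion is at least $(k-1)/12$. □

## APPENDIX I
## SCALAR LLOYD THRESHOLDS

For symmetric $Y$ split at its center, Lemma 5a) is the classical comparison of $(E|Y|)^2$ with $EY^2$; see [4] for one-bit quantization in that setting. The general case uses the quantile description of log-concavity (cf. [5]).

*Proof of Lemma 5a):* For $0<s<1$, define $y_s$ by $\Pr\{Y>y_s\}=s$, and let $J(s)$ be the density at $y_s$. The function $J$ is positive and bounded. It is concave, because $J'(s)$ is minus the logarithmic derivative of the density at $y_s$. Put
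$$\mu(s)=E(Y-y_s\mid Y>y_s)=\frac1s\int_0^s\frac{x\,dx}{J(x)},\qquad F(s)=s\operatorname{Var}(Y\mid Y>y_s).$$
Both tend to zero as $s\to0$. Differentiation gives
$$\mu'=1/J-\mu/s,\qquad F'=\mu^2.$$
Tildes will denote the same objects for $-Y$. Thus
$$\tilde J(s)=J(1-s),\qquad \mu(p)=\tilde\mu(q)=w,\qquad d=F(p)+\tilde F(q).$$

By concavity $J(s)/s$ is nonincreasing. Hence $J(s)\mu(s)\le s$, and $\mu$ is nondecreasing. Next let $\beta$ be a supergradient of $J$ at $s$. Jensen's inequality for the density $2x/s^2$ on $(0,s)$, whose mean is $2s/3$, gives
$$\mu(s)\big(J(s)-s\beta/3\big)\ge s/2. \tag{11}$$

*Lower bound.* By (11), almost everywhere
$$(J\mu^3)'=3\mu^2\Big[1-\frac\mu s\Big(J-\frac{sJ'}3\Big)\Big]\le\frac32\mu^2=\frac32F'.$$
Integrating this inequality and its counterpart for $-Y$ gives $d\ge\frac43J(p)w^3$.

At the threshold, (11) for $Y$ and for $-Y$ reads
$$J(p)-\frac{p\beta}3\ge\frac p{2w},\qquad J(p)+\frac{q\beta}3\ge\frac q{2w}.$$
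Multiply by $q$ and $p$, respectively, and add. This gives $J(p)\ge pq/w$, so $d\ge\frac43pqw^2=g/3$.

*Upper bound.* Assume that $w=1$ and $p\le q$, and put $\delta=q-p$. Since $J(p)\le p$, we have $\tilde J(x)\le1-x$ for $x\le q$. So for $0<s\le q$,
$$s\tilde\mu(s)=q-\int_s^q\frac{x\,dx}{\tilde J(x)}\le2q-s+\log\frac p{1-s}. \tag{12}$$
Letting $s\to0$ gives $2(1-p)+\log p\ge0$. The left side is increasing on $(0,1/2)$ and negative at $1/5$. Therefore
$$p>1/5,\qquad\delta<3/5. \tag{13}$$

Taking $s=1/2$ in (12) gives
$$\tilde\mu(\tfrac12)\le1+2\delta+2\log(1-\delta)\le1-\delta^2-\tfrac23\delta^3 .$$
By (13), $\delta(1+2\delta/3)^2<4/3$. Squaring the preceding bound therefore gives $\tilde\mu(\frac12)^2\le1-2\delta^2$. As $\mu$ and $\tilde\mu$ are nondecreasing,
$$d=\int_0^p\mu^2+\int_0^q\tilde\mu^2\le p+\big(q-\tfrac12\big)+\tfrac12(1-2\delta^2)=1-\delta^2=g.\qquad\square$$

*Proof of Lemma 5b):* Suppose first that $X$ is exactly uniform, and let $Y$ be the linear function. By the Brunn–Minkowski inequality [8], $\Pr\{Y>y\}^{1/k}$ is concave on the support of $Y$. Equivalently, $\psi(x)=x^{1-1/k}/J(x)$ is nondecreasing. It follows that
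$$\mu(s)s^{-1/k}=\int_0^1z^{1/k}\psi(sz)\,dz$$
is nondecreasing, and so
$$F(p)\le w^2\int_0^p(s/p)^{2/k}\,ds=\frac{k}{k+2}\,pw^2.$$
The same holds for $-Y$, so $d\le kw^2/(k+2)$. By (13), $g\ge16w^2/25$. Together with a), this gives $g/3\le d\le\kappa_kg$.

If b) failed, there would be counterexamples whose $L_1$ distances from uniformity tend to zero. Rescale each linear function so that its range on the body is $[0,1]$. The corresponding uniform marginals are bounded by $k$, by the proof of Lemma 1. Their $(k-1)$th roots are concave, by the Brunn–Minkowski inequality. A subsequence therefore converges in $L_1$ to a density of the same kind, which is a marginal of the uniform distribution on a convex body of revolution. The perturbed marginals have the same limit.

We may assume that the thresholds converge to some $t\in[0,1]$. If $t$ were an endpoint, one of the two conditional mean distances from the threshold would tend to zero and the other would not. So $0<t<1$, and $t$ is a Lloyd threshold of the limit. The ratios $d/g$ then converge to a point of $[1/3,\kappa_k]$, a contradiction. □

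## APPENDIX II
## BOUNDED VARIATION NEAR A HYPERPLANE

*Proof of Lemma 8:* All constants below depend only on $k$ and $\xi$.

By John's theorem, $W=A(W')$ for an affine map $A$ and a convex body $W'$ that contains the unit ball and lies in the concentric ball of radius $k$. The linear part of $A$ has norm at most $\rho$. Put $h'=h\circ A$, and let $M=|Dh'|(W'^\circ)$. Then
$$\frac{M}{\lambda(W')}\le\rho\,\frac{|Dh|(W^\circ)}{\lambda(W)}. \tag{14}$$
If $\ell'$ is the signed distance to the transformed hyperplane, then $|\ell\circ A|\le\rho|\ell'|$.

Each side of this hyperplane contains a fraction $\xi$ of $W'$. Each side therefore contains a point of $W'$ at distance at least some $c_0>0$ from the hyperplane. Choose such a point $z$ on an open side that does not contain the origin. The segment $[0,z]$ meets the hyperplane at $(1-\alpha)z$, with $\alpha\ge c_0/k$. By convexity, the ball of radius $\alpha$ about this point lies in $W'$. So $W'^\circ$ contains a cube $Q$ of fixed side $c_1$ that is bisected by the hyperplane, parallel to two of its faces.

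Poincaré's inequality on a convex domain [1] bounds the $L_1$ distance of a function from its average by half the diameter times its variation. It extends to functions of bounded variation by approximation [2]. Writing averages as subscripts, we obtain
$$h'_Q\ge h'_{W'}-kc_1^{-k}M.$$

On almost every segment in $Q$ normal to the hyperplane, the essential infimum of $h'$ is at least its average minus its variation. These variations integrate to at most $M$ [2]. Hence, for $s\le c_1\rho/2$, the average of $h'$ over $Q\cap\{|\ell'|\le s/\rho\}$ is at least
$$h'_{W'}-\big(kc_1^{-k}+c_1^{1-k}\big)M .$$
This slab occupies a fraction at least $2c_1^{k-1}(2k)^{-k}s/\rho$ of $W'$, and $A$ maps it into $W\cap\{|\ell|\le s\}$. The result now follows from (14) and $h\ge0$. □
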